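\documentclass{llncs}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rec}{\mathit{Rec}}
\newcommand{\Par}{\mathit{Par}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Att}{\mathit{Att}}
\newcommand{\Far}{\mathit{Far}}
\newcommand{\Win}{\mathit{Win}}

\begin{document}

\title{One-Counter Stochastic Games with Recurrence and Parity:\\ The Qualitative Problems Are Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider one-counter simple stochastic games with zero tests, and the objective that the counter returns to zero infinitely often \emph{and} a parity condition holds. We prove that one can decide whether the value is $1$, whether it is $0$, and whether a given player wins almost surely. No assumption is made on the game. For games whose counter almost surely keeps returning to zero under all strategies, this covers every $\omega$-regular objective. Unlike in finite games, the answers depend on the transition probabilities, and winning may need infinite memory. The main tool is an interpolation theorem, which replaces arbitrary solutions of the optimality inequalities by functions with terms of order $n^k\lambda^n$. We give no complexity bound, and parity objectives without the recurrence requirement remain open.
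\end{abstract}

\section{Introduction}

A \textbf{one-counter simple stochastic game (OC-SSG)} is played by Max, Min and chance on the configurations of an automaton with one unbounded counter. It models a controlled queue in an adversarial environment. Br\'azdil, Bro\v{z}ek and Etessami~\cite{BBE10} showed how to decide whether Max can empty the counter with probability $1$, and presented this as a step towards model checking such games. The $\omega$-regular objectives are well understood if there is no chance~\cite{Serre06}, or if there are no players~\cite{BKK14}. With a stack in place of the counter, even qualitative termination is undecidable for one player~\cite{EY05}.

We treat both players and chance together, and allow the rules to test the counter for zero. Let $\Rec$ be the set of runs on which the counter is zero infinitely often. Given priorities on the control states, let $\Par$ be the set of runs on which the largest priority seen infinitely often is even.

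\begin{theorem} {\bf (Qualitative analysis)}\label{thm:main}
Given an OC-SSG with zero tests, priorities, and an initial configuration, the following questions about the objective $\Rec\cap\Par$ are decidable.
\begin{enumerate}
\item Is the value $1$? Is it $0$?
\item Does Max have a strategy ensuring probability $1$? Does Min have a strategy ensuring probability $0$?
\end{enumerate}
\end{theorem}

By a product with a deterministic parity automaton, $\Par$ can be any $\omega$-regular property of the control states and the outcomes of the zero tests. So one can decide whether a controller can almost surely keep emptying a queue while meeting an LTL specification. If $\Rec$ holds almost surely under all strategies, the theorem covers all $\omega$-regular objectives.

These problems do not reduce to properties of the transition graph. Fix $a,b\in(0,1)$. In each round Max raises the counter to a value $n$ of his choice, and a fair coin is tossed. After heads the counter is emptied, and each decrement succeeds with probability $a$. The round has priority $2$ if all decrements succeed, and priority $1$ otherwise. After tails the same happens with $b$ and priority $3$. By the conditional Borel--Cantelli lemma, Max needs $\sum_i a^{n_i}=\infty$ and $\sum_i b^{n_i}<\infty$. Thus he wins almost surely if $a>b$, using ever larger $n_i$, and the value is $0$ if $a\le b$.

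In general we must compare the probabilities of many rare events, which both players influence. We express such comparisons by payoffs of separated magnitudes. A \emph{ladder} is a sequence of disjoint sets $B_1,\dots,B_r$ of control states, each declared \emph{positive} or \emph{negative}. It defines the payoff vector $y^\eta=\sum_j\pm\eta_j\mathbf 1_{B_j}$, with the declared signs. We take $\eta_1\gg\eta_2\gg\dots\gg\eta_r>0$, and call such parameters \emph{generic} (see Section~\ref{sec:prelim}).

\begin{theorem}\label{thm:sign}
Suppose Max receives $y^\eta(q)$ if the counter first hits zero in state $q$, and $\min_q y^\eta(q)$ if it never does. Given the game, the ladder and an initial configuration, the sign of the value for generic $\eta$ is computable.
\end{theorem}

The proof introduces the payoffs one at a time. We never compute the value functions, for which exact questions are Positivity-hard~\cite{PB20}. Instead we enclose them between simple functions, called germs (Proposition~\ref{prop:interp}). For small counter values only signs matter. This gives a game of finite length whose positions consist of a germ and an infinite word of signs. It is solved by the decision procedures of Tarski and B\"uchi.

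\paragraph{Related work.}
For one-counter MDPs, almost-sure termination in selected states is decidable, and the corresponding value-$1$ problem was left open~\cite{BBEKW10}. Decidability of the almost-sure problem for games was announced in~\cite{BBE10}. Both problems are special cases of Theorem~\ref{thm:main}. Non-selective termination values can be approximated~\cite{BBEK11}, and restricted classes of strategies are studied in~\cite{AMNR25}. The closest results with parity concern energy objectives~\cite{MSTW21,DM23}. There the counter must avoid zero, and a larger counter is always better for the same player. Zero tests destroy this monotonicity.

We borrow several ideas. Nested fixed points and comparisons of probabilities of separated orders come from concurrent games~\cite{dAH00,dAM04}. Growth of order $n^k\lambda^n$ is classical for nonnegative one-player recursions~\cite{Zijm84}; our systems have two players, both signs, and moves in both directions. The half-lines in the appendix are in the spirit of Kohlberg~\cite{Koh80}. Trap inequalities are the deflation step of~\cite{KKKW18}, and restarting strategies are from~\cite{GH10,KMSW17}.

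\paragraph{Open problems.}
In Theorem~\ref{thm:main}, all runs outside $\Rec$ are won by one player. We do not settle the objective $\Par$ alone on arbitrary games. Our algorithm comes with no elementary complexity bound.

\paragraph{Outline of paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:signs} proves Theorem~\ref{thm:sign}, and Section~\ref{sec:parity} derives Theorem~\ref{thm:main}. The statements about germs are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
An \textbf{OC-SSG} has a finite set $Q$ of control states, each belonging to Max, to Min, or to chance. A \emph{configuration} is a pair $(q,n)\in Q\times\mathbb N$, and $n$ is its \emph{level}. Each state has a nonempty set of rules $(q,e,q')$ with $e\in\{-1,0,1\}$, used at positive levels, and a nonempty set with $e\in\{0,1\}$, used at level $0$. The rule leads from $(q,n)$ to $(q',n+e)$. At random states, each of the two sets carries a positive rational distribution.
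\end{definition}

Strategies may use memory and randomization.

\begin{fact}\label{fact:det} (See~\cite{Martin98}.)
Every bounded Borel payoff has a value.
\end{fact}

By concatenating nearly optimal strategies, one may therefore replace the payoff after a stopping time by the value of the subgame.

\begin{fact}\label{fact:logic} (See~\cite{Tarski51,Buchi62}.)
The first-order theory of the reals and the monadic second-order (MSO) theory of $(\mathbb N,<)$ are decidable. A set that is MSO-definable from ultimately periodic sets is ultimately periodic.
\end{fact}

\paragraph{Terminal games.}
Until Section~\ref{sec:parity}, play stops at level $0$. For a function $f$ on configurations and $c$ at a positive level, let $Tf(c)$ be the maximum, minimum or average of $f$ over the successors of $c$, according to the owner of $c$. A \emph{supersolution} is a bounded $f$ with $f\ge Tf$. It is \emph{eventual} if this is required only at large levels. Supersolutions are closed under minima and under increasing concave functions. The \emph{mirror} of a notion or statement is obtained by exchanging the players and negating all functions. Thus subsolutions mirror supersolutions.

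For $y\in\R^Q$, let $\val(y)$ be the value function when termination in $q$ pays $y(q)$ and non-termination pays $\min y$. We assume that Max can resign before every move. That is, there is a state $\bot$ that only decrements the counter, and each original rule passes through a new state of Max from which he may move to $\bot$. Giving $\bot$ the smallest payoff, and each new state the payoff of its target, changes no value.

Every supersolution that is at least $y$ at level $0$ is then at least $\min y$ everywhere. So, as for reachability games, $\val(y)$ is the \emph{least} such supersolution, and it is a fixed point of $T$. Hence $\val$ is monotone and commutes with adding constants. If $x=\val(y)$, then $x$ on the levels $\ge m$ is a shifted copy of $\val(x(\cdot,m))$. Also,
\begin{equation}\label{eq:distort}
\val(\varphi(y))\le\varphi(\val(y)),\qquad \val(\psi(y))\ge\psi(\val(y))
\end{equation}
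for increasing bijections $\varphi$ concave and $\psi$ convex. The second inequality is the first one for $\varphi=\psi^{-1}$.

\paragraph{Traps.}
A \emph{trap of Max} is a finite nonempty set $H$ of configurations at positive levels that contains all successors of its random configurations and some successor of each of its Max configurations. Its \emph{exits} are the successors outside $H$ of its Min configurations. A supersolution $f$ is \emph{proper} if, for every such trap, $\min_H f$ is at least the minimum of $f$ over the exits. If this fails, the points of $H$ where $f$ is least form a \emph{bad} trap: $f$ is constant on it and larger at all its exits.

The function $x=\val(y)$ is a proper subsolution, in the mirror sense. Indeed, every trap $H$ of Min has an exit, since Max can resign. If $\alpha$ is the maximum of $x$ over the exits, replacing $x$ by $\min(x,\alpha)$ on $H$ gives a supersolution. So $x\le\alpha$ on $H$.

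\paragraph{Generic parameters.}
A property holds \emph{generically} if it holds for all small $\eta_1>0$, for all small $\eta_2>0$, and so on, where each bound may depend on the earlier parameters. This notion is closed under finite conjunctions and under rescaling of the parameters. Suppose a property is preserved when positive parameters grow and negative ones shrink. Then it or its negation holds generically, by eliminating $\eta_r,\dots,\eta_1$ in turn.

A \emph{family} is a continuous map $f:[0,\infty)^r\to\R^I$, with $I$ finite and $f(0)=0$, that is nondecreasing in the positive parameters and nonincreasing in the negative ones. Write $f^j=f(\eta_1,\dots,\eta_j,0,\dots,0)$. The \emph{label} of $i\in I$ is the least $j$ such that $f^j(i)\ne0$ generically, or $\infty$ if there is none. The sign of $f^j(i)$ is then the declared sign of $j$.

\begin{lemma}\label{lem:labels}
Let $f,g$ be families with the same labels, and let $\mathcal U\subseteq\R^I$ be upward closed. Then $f^j\in\mathcal U$ generically iff $g^j\in\mathcal U$ generically.
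\end{lemma}
\begin{proof}
Suppose that generically $f^j\in\mathcal U$ and $g^j\notin\mathcal U$. We choose parameters $\eta$ for $f$ and $\eta'$ for $g$, each small enough for these statements and for the labels. We keep $f^i<g^i$ on the coordinates with label at most $i$; both vanish on the others. For positive $i$, choose $\eta'_i$ first and then a much smaller $\eta_i$. For negative $i$, do the reverse. Continuity preserves the inequalities. In the end $f^j\le g^j$, a contradiction. \qed
\end{proof}

Fix a ladder and put $x^j=\val(y^j)$, where $y^j$ is its family of payoff vectors truncated at $j$. A \emph{class modulo $p$} is a set $\{(q,n)\mid n\equiv i \bmod p\}$. Let $p_0=((r+1)^{|Q|})!$.

\begin{lemma}\label{lem:period}
Let $p$ be a multiple of $p_0$. Generically, if $\limsup x^j<0$ on a class modulo $p$, then the same holds on the class modulo $p_0$ that contains it.
\end{lemma}
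\begin{proof}
Each level $x^r(\cdot,m)$ is a family. By Lemma~\ref{lem:labels}, its labels determine those of level $m+1$. Hence some levels $m$ and $m+p_0$ have the same labels. The vectors $y$ with $\limsup\val(y)\ge0$ on a given class form an upward closed set. By Lemma~\ref{lem:labels}, the generic truth of this property is invariant under shifting the class by $p_0$. \qed
\end{proof}

\section{Generic signs}\label{sec:signs}

\subsection{Germs}

A \emph{term} is either $0$ or a function $\lambda^nn^k(a+b/n)$ with $\lambda\in(0,1]$, $k\in\mathbb N$ and $a\neq0$, where $k=b=0$ if $\lambda=1$. We call $\lambda$ its \emph{rate}, $k$ its \emph{degree}, and $n^k\lambda^n$ its \emph{order}. A \emph{germ of period $p$} assigns a term to each class modulo $p$. We write $f\prec g$ if, for some $\eps>0$, we have $g-f\ge\eps(|f|+|g|)$ at all large levels. In particular $0\prec0$.

The condition $f\ge Tf$ consists of \emph{linear inequalities} $f(c)\ge\sum_i p_if(c_i)$. There is one at a random configuration, one for each rule of Max, and one for a rule of Min's choice. A germ is \emph{super} if on each class these hold up to an error $O(m/n^2)$, where $m$ is the largest absolute value among the terms involved. For fixed period and bounded degree, being super and the relation $\prec$ are semialgebraic conditions: order the rates, and compare the two leading coefficients. Only the terms of largest rate matter in an inequality. So a super germ stays super if each term is multiplied by a positive constant depending only on its rate.

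\begin{lemma}\label{lem:realize}
For every super germ $Y$ and $\eps>0$ there is an eventual supersolution $\hat Y\prec Y$ with $|\hat Y-Y|\le\eps|Y|$ at large levels.
\end{lemma}

\begin{proposition} {\bf (Interpolation)}\label{prop:interp}
Let $x$ be an eventual supersolution and $X\prec x$ a germ of period $p$. There is a super germ $Y$ of period $p$ with $X\prec Y\prec x$. Its degree has a bound computable from the game, $p$, and the degree of $X$.
\end{proposition}

We need everything in two variants. The \emph{plain variant} is as stated. In the \emph{trap variant}, every trap of Max is assumed to have an exit, and all supersolutions are required to be proper (eventual ones at large levels). Appendix~\ref{app:traps} strengthens the notion of a super germ so that all the statements above hold in this variant too.

\subsection{Adding one positive payoff}

A \emph{word} assigns a sign in $\{-,0,+\}$ to each configuration. A \emph{pattern} is a periodic word. Fix an ultimately periodic word $w$ and a set $B\subseteq Q$. For a pattern $\pi$, let $w^K$ agree with $w$ below level $K$ and with $\pi$ from level $K$ on. Let $\Att_K(\pi)$ be the least set that contains $B\times\{0\}$ and $\{w^K=+\}$, and to which the following are added at positive levels:
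\begin{itemize}
\item a Max or random configuration with $w^K=0$ and some successor in the set;
\item a Min configuration with $w^K=0$ and all successors in the set;
\item in the trap variant, a trap of Max with $w^K\ge0$ and all exits in the set.
\end{itemize}
Let $\Att(\pi)$ consist of the configurations that lie in $\Att_K(\pi)$ for all large $K$. It is MSO-definable, and hence ultimately periodic. We will always have $\pi\ge w$ at large levels. Then $\Att_K(\pi)$ eventually decreases with $K$, and agrees with $\Att(\pi)$ on any given finite set for large $K$.

The construction is \emph{local}: above any level $m$, the set $\Att_K(\pi)$ is generated from its part at level $m$ and from $\{w^K=+\}$ by steps applied above $m$. For the third step, note that removing from a trap a set closed under the first two steps leaves a trap or nothing.

A super germ $Y$ is \emph{legal} for $(w,B)$ if $\Att(\sgn Y)\subseteq\{Y>0\}$ at large levels. Its \emph{successor word} $w_M$ equals $\sgn Y$ from level $M$ on. Below $M$, it is $+$ on $\Att(\sgn Y)$ and agrees with $w$ elsewhere. The next two lemmas show that legal germs bound the effect of a small payoff on $B$ from above and from below.

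\begin{lemma}\label{lem:defence}
Let $U$ be a supersolution with $\sgn U\le w$. Let $Y\succ U$ be legal, with $\sgn Y\ge w$ at large levels. For every large $M$ there are $\eta>0$ and a supersolution $V$ such that:
\begin{enumerate}
\item $\sgn V\le w_M$;
\item at large levels $V=\min(U+\eta,\hat Y)$, where $U\prec\hat Y\prec Y$ and $\hat Y$ is as in Lemma~\ref{lem:realize};
\item at level $0$ we have $V\ge U$, and $V=U+\eta$ on $B$ and wherever $U\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\hat Y\succ U$ from Lemma~\ref{lem:realize}, and $M$ beyond all thresholds in the hypotheses. Choose $K>M$ so that $A=\Att_K(\sgn Y)$ agrees with $\Att(\sgn Y)$ up to level $M$. Outside $A$ we have $U\le0$. Let $Z=\{U=0\}\setminus A$; on this set $w^K=0$. Let $V_0$ be $0$ on $Z$ and $U+\eta$ elsewhere. Put $V=V_0$ below level $M$, and $V=\min(V_0,\hat Y)$ from level $M$ on.

Choose $\eta$ so small that $U+\eta<0$ wherever $U<0$ up to level $K$, and that $V_0\le\hat Y$ at level $M$. The latter is possible: at level $M$ either $U<\hat Y$, or both vanish and the configuration is in $Z$ by legality. From level $K$ on, $\hat Y\le0$ outside $A$. So $V\le0$ everywhere outside $A$, and the three properties follow.

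Where $V=U+\eta$, or $V=\hat Y$ above level $M$, the inequality $V\ge TV$ is inherited. At the remaining configurations $V=0$, and they lie in $Z$. There the inequality holds because Min has a successor outside $A$, while Max and chance have only such successors.

In the trap variant, suppose $V$ has a bad trap $H$. Since $U$ is proper and $V\le U+\eta$, we have $V<U+\eta$ on $H$. Since $\hat Y$ is proper, it is impossible that $H$ lies above $M$ with $V=\hat Y$ throughout. So $H$ meets $Z$, and $V=0$ on $H$. Every $c\in H\setminus Z$ has $\hat Y(c)=0$ and $U(c)>-\eta$, hence $w^K(c)\ge0$. All exits have $V>0$, so they lie in $A$. Thus $H\subseteq A$, a contradiction. \qed
\end{proof}

Let $\psi(t)=\max(t,2t)$.

\begin{lemma}\label{lem:attack}
Let $w$ have ultimate period $p$, and let $X$ be a germ of period $p$. Assume that, at large levels, $w=\sgn X$ wherever $X\le0$. Let $U$ be a subsolution with $\sgn U\ge w$. Let $V\ge\psi(U)$ be a supersolution with $V\succ X$ and $V>0$ on $B\times\{0\}$.

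Then there is a legal $Y$ of period $p\cdot(2^{|Q|})!$ and computably bounded degree, such that $X\prec Y\prec V$ and $\sgn V\ge w_M$ for all large $M$.
\end{lemma}
\begin{proof}
Call a function \emph{firm} on a set if, for some $\delta>0$, it is at least $\delta^n$ there at large levels $n$. It \emph{dominates} a pattern $\pi$ if it is firm on $\{\pi=+\}$ and eventually nonnegative on $\{\pi=0\}$.

\smallskip\noindent\emph{Step 1: forced patterns.}
For an ultimately periodic set $E$, let $\mathcal V(E)$ be the set of eventual supersolutions that are $\succ X$ and firm on $E$. It is closed under minima. Suppose it is nonempty. Raise $X$ to at least $\delta^n$ on $E$, and apply Proposition~\ref{prop:interp} and Lemma~\ref{lem:realize} with a common period of $X$ and $E$. This shows that every member eventually lies above a member of the form $\hat Y$. Among the finitely many patterns of these there is a least one, $\Far(E)$. It is the largest pattern dominated by all members. So it does not depend on the period used, and it is monotone in $E$. It has two more properties.

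(a) $\Far$ commutes with shifts by multiples of $p$. Indeed, shift $Y$ by such a multiple $l$, and multiply each term of rate $\lambda$ by $\lambda^l$. The result is super. It is $\succ X$, because the operation fixes the leading coefficients of $X$.

(b) On a random class with $X<0$ and $\Far(E)=0$, no successor is negative in $\Far(E)$. Otherwise take a member $\hat Y$ with this pattern and pass to $\hat Y-\eps|\hat Y|$. The average over the successors is now at most $-\delta^n$ for a small $\delta$. We may lower the function to $-\delta^n$ on this class, and obtain a member that does not dominate $\Far(E)$. Properness is kept, since a trap containing the lowered configuration also contains its lower successor.

\smallskip\noindent\emph{Step 2: if $V$ dominates $\pi=\Far(E)$, then $V$ is positive and firm on $\Att(\pi)$.}
Consider a step that adds $c$ to $\Att_K(\pi)$, with $K$ large. For Max, Min and trap steps, $V(c)$ is at least the minimum of $V$ over the premises. Suppose $c$ is random, and its premise $c'$ has probability $\theta$. We have $V-U\ge\max(0,V/2)$. So if $w(c)\ge0$, then
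\[V(c)\ \ge\ U(c)+\theta\,(V-U)(c')\ \ge\ \theta V(c')/2 .\]
If $w(c)<0$, then $V\ge0$ at all successors by (b), and the same bound holds. This proves positivity.

By locality, a configuration of $\Att(\pi)$ at level $n$ has a finite derivation from the part of $\Att(\pi)$ at level $n-1$ and from $\{w^K=+\}$. By periodicity, translates of finitely many such derivations cover all large $n$. Let $a_n$ be the minimum of $V$ on $\Att(\pi)$ at level $n$. Then $a_n\ge\theta'\min(a_{n-1},\delta^n)$ for constants $\theta',\delta>0$. This proves firmness.

\smallskip\noindent\emph{Step 3: iteration.}
Put $\pi_0=\Far(\emptyset)$ and $\pi_{i+1}=\Far(\Att(\pi_i))$. The sequence increases, and $V$ dominates all its members by Step~2. Their periods might grow, but we show that the sequence stabilizes.

Choose positive levels $m<m'$ in the periodic part of $w$ at which $\bigcup_i\Att(\pi_i)$ contains the same states, with $l=m'-m$ a multiple of $p$ and $l\le p\,2^{|Q|}$. We claim that each $\pi_i$, shifted up by $l$, is below some $\pi_{i'}$. For $i=0$ this holds by (a). Assume it for $i$, and take $i'$ so large that $\Att(\pi_{i'})$ has its final value at level $m'$. By locality, the part of $\Att(\pi_i)$ above $m$, shifted by $l$, lies in $\Att(\pi_{i'})$. Now (a) gives the claim for $i+1$.

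A pattern has finitely many shifts. So the maximum of all shifts of $\pi_i$ by multiples of $l$ lies between $\pi_i$ and a later member. There are only finitely many patterns of period $l$. Hence the sequence stabilizes at such a pattern $\pi$.

Finally take $V'\in\mathcal V(\Att(\pi))$ with sign pattern $\pi$. Raise $X$ to at least $\delta^n$ on $\{\pi=+\}$, and to $0$ on $\{\pi=0\}$. Interpolate between this germ and $\min(V,V')$. The result $Y$ has pattern $\pi$, so it is legal. Step~2 gives $\sgn V\ge w_M$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sign}}

Let $c_0$ be the initial configuration. We decide whether $x^r(c_0)>0$ generically; the test for $\ge0$ is identical. Put $p_j=p_{j-1}\cdot(2^{|Q|})!$. Let $d_0=0$, and let $d_j$ be the larger of the degree bounds that Lemma~\ref{lem:attack} gives from $p_{j-1},d_{j-1}$ in the two variants used below. A \emph{$j$-germ} has period $p_j$ and degree at most $d_j$.

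We define predicates $\Win_j(w,X)$, for $j$-germs $X$ and words $w$ that eventually equal $\sgn X$. Let $\Win_r(w,X)$ say that $w(c_0)=+$.
\begin{itemize}
\item If $j$ is positive, we use the plain variant. $\Win_{j-1}(w,X)$ says: for every super $j$-germ $Y\succ X$ legal for $(w,B_j)$, we have $\Win_j(w_M,Y)$ for all large $M$.
\item If $j$ is negative, we use the mirror of the trap variant. $\Win_{j-1}(w,X)$ says: there is a sub $j$-germ $Y\prec X$ legal for $(w,B_j)$ such that, for all large $M$, the pair $(w_M,Y)$ is live and satisfies $\Win_j$.
\end{itemize}
Here $(w',Y)$ is \emph{live} if the following holds in the plain variant, with $B'=\{q\mid w'(q,0)\ge0\}$. Every super $(j+1)$-germ $Y'\succ Y$ legal for $(w',B')$ has a positive limit on each class on which $Y$ tends to $0$. Liveness excludes subsolutions that Max could maintain only by never terminating.

Inductively, each $\Win_j$ is effectively a finite Boolean combination of MSO properties of $w$ and semialgebraic properties of $X$. To see this, split the germs $Y$ according to their sign pattern and the semialgebraic properties they satisfy. In each of these finitely many cases, the quantifier over $M$ is an MSO quantifier, and the quantifier over $Y$ is a real one. So $\Win_0(0,0)$ is decidable by Fact~\ref{fact:logic}. It remains to prove the following by downward induction on $j$.

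\begin{description}
\item[(Max$_j$)] Suppose $\Win_j(w,X)$ holds, $x^j\succ X$ and $\sgn x^j\ge w$. After the positive parameters among $\eta_1,\dots,\eta_j$ are multiplied by $2^{r-j}$, we have $x^r(c_0)>0$ for generic $\eta_{j+1},\dots,\eta_r$.
\item[(Min$_j$)] Let $\eta_1,\dots,\eta_j$ be generic. Suppose $\Win_j(w,X)$ fails, $x^j\prec X$ and $\sgn x^j\le w$. After the negative parameters among them are multiplied by $2^{r-j}$, we have $x^r(c_0)\le0$ for generic $\eta_{j+1},\dots,\eta_r$.
\end{description}
Both are trivial for $j=r$, and for $j=0$ they give the theorem. In the induction step we assume the hypothesis at $j-1$ for $x=x^{j-1}$. We establish the hypothesis at $j$ for all small $\eta_j$, after doubling the relevant earlier parameters at most once. Write $x'$ for $x^j$ after this doubling.

\smallskip\noindent\emph{Max, $j$ positive.}
By~\eqref{eq:distort}, $x'\ge\psi(x)$. Apply Lemma~\ref{lem:attack} with $U=x$ and $V=x'$.

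\smallskip\noindent\emph{Min, $j$ positive.}
There is a legal $Y$ for which $\Win_j(w_M,Y)$ fails for arbitrarily large $M$. Apply Lemma~\ref{lem:defence} with $U=x$. For $\eta_j\le\eta$ we get $x^j\le V$, because $x^j$ is the least supersolution.

\smallskip\noindent\emph{Max, $j$ negative.}
Take the germ $Y$ given by $\Win_{j-1}$, and a large $M$. The mirror of Lemma~\ref{lem:defence} gives a proper subsolution $U'\succ Y$ with $\sgn U'\ge w_M$. It equals $\max(x-\eta,\hat Y)$ at large levels. It suffices to show $x'\ge W:=\psi(U')$ for small $\eta_j$. This holds at level $0$, and everywhere $x'\ge\psi(x)-\eta_j$. Suppose that $\gamma=\sup(W-x')>0$.

First suppose that $\gamma$ is not approached along unbounded levels. Among the finitely many configurations attaining it, let $H$ consist of those where $W$ is largest. Both functions are averages at its random configurations, so all their successors lie in $H$. At a Min configuration, a successor minimizing $x'$ lies in $H$. At a Max configuration, every successor at which $W$ is not smaller lies in $H$. So $H$ is a bad trap of Min for $W$, and hence for $U'$. This is a contradiction.

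Thus $\gamma$ is approached along some class. This cannot happen at points where $U'=x-\eta$, once $\eta_j\le\eta$. If $Y$ has a nonzero limit on the class, then $x-\hat Y$ is eventually bounded below by a positive constant, which we may take to exceed $\eta_j$. So $Y$ tends to $0$ on the class, and $V=x'+\gamma$ has $\liminf V\le0$ there. But $V\ge\psi(U')$ is a supersolution, and it is positive on $B'\times\{0\}$. Lemma~\ref{lem:attack}, in the plain variant, gives a legal $Y'$ with $Y\prec Y'\prec V$. This contradicts liveness.

\smallskip\noindent\emph{Min, $j$ negative.}
The function $x'$ is a proper subsolution, and $x'\le\min(x,2x)$ by~\eqref{eq:distort}. Let $D$ be the union of the classes modulo $p_0$ on which $\limsup x'<0$. Wherever in $D$ the limit of $X$ is not negative, lower $X$ to a negative constant close to $0$. We still have $x'\prec X$. The mirror of Lemma~\ref{lem:attack} gives a legal $Y$ with $x'\prec Y\prec X$ and $\sgn x'\le w_M$ for large $M$. It has a negative limit on $D$.

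We show that $(w_M,Y)$ is live. Then $\Win_j(w_M,Y)$ fails for some large $M$, as required. Suppose a legal $Y'\succ Y$ has limit at most $0$ on a class modulo $p_{j+1}$ on which $Y$ tends to $0$. Lemma~\ref{lem:defence}, with $U=x'$ and the set $B'$, gives a supersolution $V\prec Y'$ that equals $x'+\eta$ on all of level $0$. Since $x'$ is least, $x'\le V-\eta$. Hence $\limsup x'<0$ on the class. By Lemma~\ref{lem:period} the class lies in $D$, where $Y$ has a negative limit. This is a contradiction. \qed

\section{Recurrence and parity}\label{sec:parity}

Call $F:\R^I\to\R$ \emph{effective} if it is monotone, commutes with adding constants, vanishes at $0$, and its generic sign on any given ladder is computable. Projections, $\max$ and $\min$ are effective. By Theorem~\ref{thm:sign}, so is $y\mapsto\val(y)(c)$.

\begin{lemma}\label{lem:closure}
Effective functions are closed under composition. Let $F(z,y)$ be effective, let $a,b$ be coordinates of $y$, and put $\tilde F=\max(a,\min(b,F))$. Then the least and greatest fixed points of $z\mapsto\tilde F(z,y)$ are effective functions of $y$. The algorithms are obtained uniformly.
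\end{lemma}
\begin{proof}
On a ladder, the inner functions of a composition form a family. Its labels are computable from the truncated ladders. By Lemma~\ref{lem:labels}, we may replace it by the ladder with these labels.

Let $z^*$ be the least fixed point. It is monotone in $y$, commutes with constants, and vanishes at $0$. As $\tilde F(z,y)-z$ is continuous and nonincreasing in $z$, we have $z^*>0$ iff $\tilde F(0,y)>0$. Consequently $z^*\ge0$ iff $\tilde F(0,y+\gamma)>0$ for all small $\gamma>0$. If $y$ is a ladder, then $(0,y+\gamma)$ is a family with one more positive parameter and known labels. So both tests are decidable. The greatest fixed point is symmetric. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}, part 1.}
Let runs in $\Rec\cap\Par$ pay $b$, and all others $a\le b$. Divide a run into \emph{rounds} at its visits to level $0$. A round starts in the finite set $S$ consisting of the initial configuration and those at level $0$. Its priority is the largest priority seen in it.

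For vectors $z_i\in[a,b]^S$, let $G_k(z_{k+1},z_{k+2},\dots)\in[a,b]^S$ be the value of the following game. It stops after the first finite round of a priority $i>k$, and then pays $z_i$ at the configuration reached. If it never stops, the original payoff applies.

The game for $G_{-1}$ is a single round. Recording the largest priority in the control state makes it a terminal game in which $\bot$ pays $a$. A first move from level $0$ is simulated from a new state at level $1$, with its effect reduced by one. So $G_{-1}$ is given by effective functions.

The vector $G_k$ is a fixed point of $z_k\mapsto G_{k-1}(z_k,z_{k+1},\dots)$. Let $k$ be odd, and let $z_k$ be any fixed point. After the $i$-th round of priority $k$, Min starts an $\eps2^{-i}$-optimal strategy for $G_{k-1}$. Runs with infinitely many such rounds pay $a$. So she holds Max to $z_k+2\eps$, and $G_k$ is the least fixed point. For even $k$, such runs lie in $\Rec\cap\Par$, and symmetrically $G_k$ is the greatest fixed point.

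Extremal fixed points of vectors can be computed one coordinate at a time (Beki\'c's principle). By Lemma~\ref{lem:closure}, the value $a+(b-a)\nu$ of the whole game is given by an effective function of $(a,b)$. Here $\nu$ is the value of $\Rec\cap\Par$. Its signs at $(-\eta_1,0)$ and $(0,\eta_1)$ tell whether $\nu=1$ and whether $\nu=0$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}, part 2.}
Fix a player, and let $A_n$ be the set of states from which this player wins almost surely at level $n$. Then $A_n$ determines $A_{n+1}$. Indeed, Max must almost surely reach level $n$, and do so in $A_n$. Min must almost surely avoid first reaching level $n$ outside $A_n$. So the winning region is ultimately periodic, with threshold and period at most $2^{|Q|}$.

Enumerate all sets $R$ of this form that the opponent and chance cannot leave, and in which the player can stay. We test whether the player, confined to $R$, has value $1$ everywhere in $R$. Store the counter up to the threshold, and its residue, in the control state, and keep only the excess in the counter. Membership in $R$ is then visible. The set $\Rec\cap\Par$ becomes an $\omega$-regular property that implies recurrence of the new counter. Add a random start that raises the counter geometrically and selects each configuration with positive probability. Selections outside $R$ lead to a draining state that is winning for the player. The test is now one instance of part~1.

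The winning region passes the test. Conversely, suppose $R$ passes. The player follows a strategy guaranteeing $3/4$, and restarts whenever its guarantee, conditional on the history, drops below $1/2$. Each restart has conditional probability at most $1/2$, since otherwise the opponent could break the guarantee. So almost surely there is a last attempt. Throughout it, the attempted strategy has conditional winning probability at least $1/2$. By L\'evy's zero-one law it wins almost surely, and the objective is a tail objective. Hence the winning region is the union of the sets that pass. \qed

\appendix
\section{Appendix}

In Sections~\ref{app:realize}--\ref{app:interp}, rules may have arbitrary integer effects, and resignation is not assumed.

\subsection{Proof of Lemma~\ref{lem:realize}}\label{app:realize}

Replace each decaying term $\lambda^nn^k(a+b/n)$ by $\sgn(a)\lambda^\ell\ell^k(1+b'/\ell)$, where $\ell=n+\log_\lambda|a|$. Choose $b'$ so that the relative change is $O(n^{-2})$, and call the result $Y^\circ$. For a large constant $C$ put
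\[\omega(t)=|t|\big(\log(C/|t|)\big)^{-1/2},\qquad\varphi(t)=t-\tfrac\eps4|t|-\tfrac\eps4\omega(t),\qquad\hat Y=\varphi(Y^\circ).\]
For small $\eps$, the function $\varphi$ is increasing and concave on the range of $Y^\circ$.

Consider one linear inequality whose terms are not all zero. If all its terms are asymptotically equal, they have the same sign, rate, degree and $\ell$. The inequality then only compares the numbers $b'$. So it holds exactly for $Y^\circ$, and by concavity for $\hat Y$.

Otherwise some term on the right differs from the left side by $\Omega(m)$. For $0<|t|\le2m$ we have $\omega''(t)=\Omega(m^{-1}n^{-3/2})$, because $\log(C/m)=O(n)$. So applying $\varphi$ gains $\Omega(mn^{-3/2})$ over its tangent at the left side. This exceeds the error $O(m/n^2)$. \qed

Note that on each class, $\hat Y$ is either constant, or eventually strictly monotone with limit $0$.

\subsection{Three tools}

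Let $T^\sigma$ denote $T$ when Max follows a fixed choice of rules $\sigma$. A finite nonempty set of configurations is \emph{idle} if it is closed under $\sigma$, under all random rules, and under some rule at each Min configuration. A region where $U<T^\sigma U$ for some $U$ contains no idle set: consider the maximum of $U$ on the set.

\begin{lemma}\label{lem:mp}
Let $x$ be an eventual supersolution, $M$ large, and $U$ bounded. Suppose that $\limsup(U-x)\le0$, and that $U\le x$ on a band of levels starting at $M$ and wider than every effect. Then $U\le x$ from level $M$ on, provided that on $\{U>x\}$ either $U<TU$, or $U\le T^\sigma U$ and there is no idle set.
\end{lemma}
\begin{proof}
Otherwise $U-x$ has a positive maximum, attained on a finite set. On this set $TU\le U$. In the second case the set is idle. \qed
\end{proof}

Piecewise affine maps below are continuous and have finitely many pieces. Some coordinates may be identically infinite.

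\begin{lemma}\label{lem:alt}
Let $\Xi$ and $\Phi$ be monotone piecewise affine maps on $\R^I$, with $\Xi$ bounded below and $\Phi<\infty$.
\begin{enumerate}
\item For large $t$, the least fixed point of $\min(t,\Xi)$ is $u=h+tv$, with fixed $h$ and $v\ge0$. We have $u\le\Xi(u)$, with equality where $v=0$.
\item Suppose that, for some real $a$, no $u\ge a$ satisfies $u\ge\Phi(u)$. Then there are $\beta>0$, $h$, and $v\ge0$ with $v\ne0$, such that $h+tv+\beta\le\Phi(h+tv)$ on $\{v>0\}$ for all $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The least fixed point is semilinear and nondecreasing in $t$, which gives part~1. For part~2, consider the $\beta$ for which $u\ge\max(a,\Phi(u)-\beta)$ is solvable. They form a projection of a finite union of polyhedra, hence a closed set. It misses $0$, so it misses some $\beta>0$. Apply part~1 to $\max(a,\Phi-\beta)$, and shift $t$. \qed
\end{proof}

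\begin{lemma}\label{lem:ray}
Let $g=n^k\lambda^n$ with $\lambda<1$, and let $v>0$ be a vector on a set $A$ of states. Let other states carry fixed terms of order at most $g$, where terms of degree $0$ have $b=0$. Consider a linear inequality at a state of $A$. Suppose that, for all large $t$, it holds for the coefficients of $g$ when those on $A$ are $h+tv$. Then for large $t$ it holds up to $O(g/n^2)$ if $A$ carries the two leading monomials of
\[\lambda^n(n+\log_\lambda v)^k\,(h+tv).\]
\end{lemma}
\begin{proof}
The inequality holds for $v\lambda^n$, extended by $0$. If it is strict, large $t$ suffices. Otherwise it is an equality, and the inequality holds at order $g$ for $h$ and the fixed terms. If $v\lambda^n$ is the same at all configurations involved, then so is $n+\log_\lambda v$, and the displayed expression satisfies the inequality exactly. If not, and $k\ge1$, the concavity of $s\mapsto s(\log_\lambda s)^k$ near $0$ gains $\Omega(tg/n)$. The remaining errors are $O(g/n)$, independently of $t$. For $k=0$ the errors are exponentially smaller than $g$. \qed
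\end{proof}

\subsection{Proof of Proposition~\ref{prop:interp}}\label{app:interp}

Group $p$ consecutive levels into one, and store the residue in the state. This changes terms only by relative errors $O(n^{-2})$. So we may assume $p=1$. Call the given supersolution $x_0$, and put $x=x_0-\eps|x_0|$, with $\eps$ so small that $X\prec x$. We construct a super $Y\succ X$ with $Y\le x+o(|Y|)$. Then $Y\prec x_0$.

\paragraph{Layers.}
A state $q$ is \emph{upper} if $x(q,n)\ge0$ for all large $n$, and \emph{lower} otherwise. Its \emph{rate} is $\liminf x(q,n)^{1/n}$ in the first case, and $\limsup\max(0,-x(q,n))^{1/n}$ in the second. Let $\Lambda$ consist of $1$, the nonzero rates of states, and the rates of $X$. Put
\[\xi_{\lambda,k}(q)=\liminf_n x(q,n)/(n^k\lambda^n).\]
If $\xi_{\lambda,k}(q)$ is finite, then $\xi_{\lambda,k+1}(q)=0$. So a state of rate $\lambda>0$ either has infinite $\xi_{\lambda,k}$ for all $k$, or lies in exactly one of the sets $A_\lambda,N_{\lambda,k},F_{\lambda,k},P_{\lambda,k}$ below.

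By counting, there is $d$ between $\deg X$ and $\deg X+|Q|(|Q|+1)$ such that no index $k$ with $d<k\le D:=d+|Q|+1$ occurs. We use the following \emph{layers}, where $k\le d$ and $g=n^k\lambda^n$. Layers indexed by $\lambda$ contain only states of rate $\lambda$.

\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
layer & condition & terms of $Y$ to be constructed\\\hline
$O^+$ & upper, rate $0$ & $0$\\
$O^-$ & lower, rate $0$ & negative, rate below $\min\Lambda$\\
$A_\lambda$ & upper, $\xi_{\lambda,0}=0$ & positive, rate just below $\lambda$, degree $<D$\\
$N_{\lambda,k}$ & lower, $\xi_{\lambda,k}=0$, and $k=0$ or $\xi_{\lambda,k-1}=-\infty$ & negative, order $g$, small coefficient\\
$F_{\lambda,k}$ & $\xi_{\lambda,k}$ finite and nonzero & order $g$, coefficient $\xi_{\lambda,k}$\\
$P_{\lambda,k}$ & $\xi_{\lambda,k}=\infty$, $\xi_{\lambda,k+1}=0$ & positive, order $g$, large coefficient\\
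$P_{\lambda,\infty}$ & $\xi_{\lambda,D}=\infty$ & positive, rate $\lambda$, degree in $(d,D)$\\
$N_{\lambda,\infty}$ & $\xi_{\lambda,D}=-\infty$ & negative, rate just above $\lambda$
\end{tabular}
\end{center}

The layers are ordered as follows: first $O^+,O^-$; then, for increasing $\lambda$, the layer $A_\lambda$, the triples $N_{\lambda,k},F_{\lambda,k},P_{\lambda,k}$ for increasing $k$, and $P_{\lambda,\infty},N_{\lambda,\infty}$. New rates are chosen in the gap of $\Lambda$ next to $\lambda$, respecting this order. Since $x$ is bounded, only $A_1,N_{1,0},F_{1,0}$ can be nonempty at rate $1$. Terms as in the table satisfy $X\prec Y\le x+o(|Y|)$, provided the free coefficients are sufficiently small or large. All terms of degree $0$ will have $b=0$.

\paragraph{Reduction to one layer.}
We treat the layers in order. Let $C$ be the current one. A Max state of $C$ has no later positive successor, and a Min state of $C$ does not have only such successors. Otherwise $x\ge Tx$ would put the state in a later layer.

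Call a state of $C$ \emph{exempt} if it is a Max state with only later negative successors, a Min state with some later negative successor, or a random state with some later successor. Its inequalities hold for any terms as in the table. This is clear for the players. For a random state, consider the last layer containing a successor. It is not of type $A$ or $P$, again by $x\ge Tx$. If it is negative, its terms dominate. If it is $F_{\lambda,k}$, then
\[0=\xi_{\lambda,k}(q)\ge\textstyle\sum_ip_i\lambda^{e_i}\xi_{\lambda,k}(q_i).\]
Such an inequality is strict whenever both signs occur on the right, because we passed from $x_0$ to $x$. So the sum is negative, which suffices.

At the other states of $C$, delete the rules leading to later layers. Those of Max satisfy their inequalities automatically. The targets of those of Min are positive, and we call them \emph{caps}. Successors in earlier layers are \emph{inputs}, and their terms are already fixed.

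For $u\in\R^C$, let $T_zu(q)$ be the maximum, minimum or average of $z^eu(q')$ over the remaining rules $(q,e,q')$, with $u=0$ at the inputs. At exempt states put $T_zu=-\infty$. Define $T_z^g$ in the same way, but give each input its coefficient of the order $g$ in $Y$. A comparison function $U$ defined only on $C$, or on part of it, is extended by $x$.

\paragraph{Layer $O^+$.}
There is nothing to prove.

\paragraph{Layers $P_{\lambda,k}$.}
Suppose that $u\ge T^g_\lambda u$ has solutions above every constant. The solution set is a finite union of polyhedra, so it contains a half-line $h+tv$ with $v>0$. Lemma~\ref{lem:ray} gives the terms.

Otherwise take $\beta,h,v$ from Lemma~\ref{lem:alt}(2), and put $U=g\cdot(h+\delta(n-M)v)$. On $\{v>0\}$ we have $TU-U\ge g\cdot(\beta-O(\delta)-o(1))$. The caps do no harm for small $\delta$, since $x=\Omega(ng)$ there. As $x/g\to\infty$ on $C$, for large $M$ we have $U\le x$ near level $M$ and on $\{v=0\}$. Lemma~\ref{lem:mp} now gives $\xi_{\lambda,k+1}>0$ on $\{v>0\}$, a contradiction.

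\paragraph{Layers $F_{\lambda,k}$.}
Here $\xi=\xi_{\lambda,k}$ satisfies $\xi\ge T_\lambda\xi$. For $k=0$ take $Y=\xi g$. For $k\ge1$ we seek $Y=g\cdot(\xi+h/n)$. Call a linear inequality \emph{tight} if it is an equality for $\xi$ and involves no state of $N_{\lambda,k}$. Any other inequality that holds for $\xi$ is strict for $Y$ at order $g$. The states of $C$ in a tight inequality all have the same sign. It holds up to $O(g/n^2)$ if
\[h(q)\ge\textstyle\sum_ip_i\lambda^{e_i}\big(h(q_i)+ke_i\xi(q_i)\big),\]
where $h$ at an input is its coefficient of $g/n$. Collect these requirements as $h\ge\Phi(h)$, with $\Phi=-\infty$ at states that need no tight inequality.

If there is no solution, take $\beta,h,v$ from Lemma~\ref{lem:alt}(2), and put
\[U=g\cdot(\xi-\delta^2|\xi|)+(g/n)\cdot(h+\delta(n-M)v).\]
On $\{v>0\}$, the tight rules give $TU-U\ge(g/n)(\beta-O(\delta)-o(1))$. The other rules of Min there lead to strictly larger leading coefficients, and do no harm for small $\delta$. For large $M$ we have $U\le x$ near level $M$ and on $\{v=0\}$. Lemma~\ref{lem:mp} gives $\xi\ge\xi-\delta^2|\xi|+\delta v$, which is false for small $\delta$.

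\paragraph{Layers $P_{\lambda,\infty}$ and $A_\lambda$.}
Call $z$ \emph{supercritical} if some nonzero $v\ge0$ satisfies $v<T_zv$ on $\{v>0\}$. Suppose that $z<1$ is not supercritical, and that all inputs have order at most $n^dz^n$. We construct terms of rate $z$.

For $\kappa>0$, apply Lemma~\ref{lem:alt}(1) to $1+\max(0,T_z)/(1+\kappa)$. The slope $v$ must vanish. So there is $u_\kappa>0$ with $T_zu_\kappa\le(1+\kappa)u_\kappa$. Normalize its minimum to $1$, and take a limit point $u\in[1,\infty]^C$ as $\kappa\to0$. Then $u\ge T_zu$. On the nonempty set where $u$ is finite, Lemma~\ref{lem:ray} gives terms of degree $d+1$. Declare these states inputs, and repeat with the next degree. At most $|Q|$ repetitions exhaust $C$.

For $C=P_{\lambda,\infty}$, we show that $\lambda$ is not supercritical. Otherwise its witness $v$ also works for some $z$ slightly above $\lambda$. Put $U=\delta vz^n$, where $\delta z^M=M^{d+1}\lambda^M$. For large $M$, the slack of $U$ outweighs the inputs, the caps exceed $U$, and $U\le x$ near level $M$. By Lemma~\ref{lem:mp}, some state of $C$ has rate at least $z$, a contradiction.

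For $C=A_\lambda$, we need some $z$ just below $\lambda$ that is not supercritical. Otherwise take $z_i\uparrow\lambda$, all above the earlier rates, with witnesses $v_i$ of maximum $1$. We may assume that they have the same support and use the same rules $\sigma$ of Max. Put $U_i=v_1z_1^n+\delta v_iz_i^n$. The operator $T^\sigma$ is superadditive, and the slack of the first summand outweighs the inputs. Moreover $x/z_1^n\to\infty$ on $C$, and $x=\Omega(\lambda^n)$ at the caps. So Lemma~\ref{lem:mp} applies, with $M$ and $\delta$ independent of $i$. Letting $i\to\infty$ gives $x\ge\delta\lambda^n$ at some state of $C$, a contradiction.

\paragraph{Layers $O^-$ and $N_{\lambda,0}$.}
Call $(A,\sigma)$ \emph{closed} if $A\subseteq C$ is a nonempty set of non-exempt states, all remaining rules from $A$ that are allowed by $\sigma$ lead to $A$ or to inputs, and there is no idle set over $A$. Apply Lemma~\ref{lem:alt}(1) to $u\mapsto1+\max(0,-T_z(-u))$. It gives the following alternative, according to whether the slope $v$ has a zero.
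\begin{quote}
$(*)$ Either $-v\ge T_z(-v)$ for some $v>0$, or there are a closed $(A,\sigma)$ and $h>0$ with $-h<T_z^\sigma(-h)$ on $A$.
\end{quote}
In the first case, small multiples of $-vz^n$ are suitable terms, provided the inputs have rates below $z$.

For $N_{\lambda,0}$ take $z=\lambda$. In the second case, the strict inequality persists for some slightly smaller $z$. Lemma~\ref{lem:mp} with $U=-thz^n$ and large $t$ bounds the rates on $A$ by $z$, a contradiction.

For $O^-$, suppose that the second case holds for all small $z$. One pair $(A,\sigma)$ then occurs along a sequence $z\to0$, so it has no cycle of negative effect. Start in $A$ at a very high level where $x<0$. All configurations reachable under $\sigma$ within $A$ are then at high levels, where $x\ge0$ at inputs and caps. Among them, those that minimize $x$ form an idle set, a contradiction.

\paragraph{A lower bound for the remaining layers.}
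Let $(A,\sigma)$ be closed. Let $g'$ be an order of rate $\lambda<1$ that bounds the orders of the inputs.
\begin{quote}
$(**)$ If $v>0$ and $-(h+tv)\le T^{g',\sigma}_\lambda(-(h+tv))$ on $A$ for all large $t$, then $x\ge-O(g')$ on $A$.
\end{quote}
Indeed, the mirrors of Lemma~\ref{lem:ray} and of the proof of Lemma~\ref{lem:realize} give a function $U$ with $U\le T^\sigma U$ on $A$ at large levels. It is negative of order $g'$ on $A$. At the inputs it is within an arbitrarily small relative error of $Y$, hence at most $x_0$. At the caps we use $x_0\ge0$. Subtracting a large multiple of $v\lambda^n$ on $A$ preserves the inequality, and makes $U\le x_0$ on a band of levels. The second case of Lemma~\ref{lem:mp}, applied to $x_0$, proves $(**)$.

\paragraph{Layers $N_{\lambda,\infty}$.}
We need the first case of $(*)$ for some $z$ just above $\lambda$. Otherwise one pair $(A,\sigma)$ occurs along a sequence $z\downarrow\lambda$. Normalize the vectors $h$ to have minimum $1$, and take a limit point $v\in[1,\infty]^A$. Its finite part is closed, and satisfies $-v\le T^\sigma_\lambda(-v)$. Apply $(**)$ with $h=0$ and $g'=n^D\lambda^n$. This contradicts $\xi_{\lambda,D}=-\infty$.

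\paragraph{Layers $N_{\lambda,k}$ with $k\ge1$.}
Fix a small $\delta>0$. For $a>0$ and small $s>0$, take a fixed point $u(s)$ of
\[u\mapsto\min\Big(\delta/s,\ \max\big(a,\ s-T^{g/n}_{\lambda(1+s)}(-u)\big)\Big).\]
The fixed points form a finite union of polytopes, whose vertices are given by Cramer's rule. So we may choose $u(s)$ to be a rational function of $s$. Thus $u(s)=v/s+h+O(s)$ with $0\le v\le\delta$.

If $v>0$, then $-u(s)\ge T^{g/n}_{\lambda(1+s)}(-u(s))-s$. Substituting $s=k/n$ shows that $Y=-g\cdot(v/k+h/n)$ satisfies its inequalities up to $O(g/n^2)$, and we are done.

Otherwise $A=\{v=0\}$ is nonempty for every $a$. On $A$ we have $-u(s)\le T^{g/n}_{\lambda(1+s)}(-u(s))-s$. So $A$, with the maximizing rules $\sigma$, is closed; strictness excludes idle sets. Letting $s\to0$ gives $h\ge a$ and $-h\le T_\lambda^{g/n,\sigma}(-h)$ on $A$. One pair $(A,\sigma)$ occurs for arbitrarily large $a$. The polyhedron of its solutions $h$ therefore contains a half-line with a strictly positive direction. By $(**)$, $x\ge-O(g/n)$ on $A$. This contradicts $\xi_{\lambda,k-1}=-\infty$.

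\medskip
All layers have now been treated, and all degrees are below $D$. \qed

\subsection{The trap variant}\label{app:traps}

Fix a period $p$. Choose $L\ge p|Q|$ with the following property. Whenever a union of classes modulo $p$ contains a trap whose exits all lie outside the union, it contains such a trap spanning at most $L$ levels. Existence of such a trap is an MSO property, so $L$ is computable.

Up to shifts, there are finitely many traps spanning at most $L$ levels. For each of them and each of its points $c$, impose the constraint that $f(c)$ be at least the minimum of $f$ over the exits. These constraints can be built into an enlarged game. Put a new Max state in front of each state $q$. From it, Max moves to $q$ or to one new Min state per constraint, and the rules of that Min state lead to the exits. A proper supersolution extends to this game by copying its value at $q$ to the new states.

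In the trap variant, a germ is \emph{super} if it is the restriction, to the new Max states, of a super germ of the enlarged game. Degree bounds refer to the latter germ. Proposition~\ref{prop:interp}, semialgebraicity, and invariance under shifts and rescaling are then inherited. Lemma~\ref{lem:realize} yields an eventual supersolution $\hat Y$ that satisfies all the imposed constraints. It remains to show that $\hat Y$ is proper at large levels.

Otherwise take a connected bad trap $H$ at large levels. Since $\hat Y$ is constant on $H$, the classes meeting $H$ are either all decaying or all constant. In the first case each class meets $H$ at most once, by strict monotonicity. So $H$ spans at most $L$ levels, and it violates a constraint. In the second case, all exits of $H$ lie outside the union of these classes. By the choice of $L$, this union contains such a trap spanning at most $L$ levels. Shifted to large levels, that trap is bad, and it again violates a constraint. \qed

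\end{document}
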